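# The Price of Confidence: A Conditional Lower Bound for Polynomial-Time Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms for contextual linear bandits have regret $\widetilde O(d\sqrt T+\sqrt{dT\Lambda})$ with probability $1-e^{-\Lambda}$, but they solve a non-convex problem in every round. The recent GWidExplore algorithm needs only linear optimization, but its bound multiplies $d\sqrt T$ by $\Lambda$. We determine how much of this loss can be removed in polynomial time, assuming that indistinguishability obfuscation exists and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Under these assumptions, for $\Lambda\ge2$ and $d^2\Lambda\le T\le\operatorname{poly}(d)$, no polynomial-time learner guarantees regret $d^{1-\epsilon}\sqrt{T\Lambda}$ with probability $1-e^{-\Lambda}$. This holds even when the action set is a fixed polytope and the learner can read a circuit that optimizes linear functions over it exactly. Unconditionally, a variant of GWidExplore attains $\widetilde O(d\sqrt{T\Lambda})$ for oblivious convex action sets and sub-Gaussian noise. The main step shows, under the same two assumptions, that the Euclidean radius of such a polytope is hard to approximate within $d^{1/2-\epsilon}$.

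## 1 Introduction

A linear bandit learner repeatedly selects an action $X_t\in A_t\subseteq\mathbb R^d$ and receives a noisy reward with mean $\langle\theta,X_t\rangle$. When the action sets are large, it typically has a solver for linear objectives and little else. GWidExplore (Anonymous, 2026) shows that such a solver is enough for $\widetilde O(d\sqrt T)$ regret on oblivious convex action sets. This removes the factor $\sqrt d$ that had separated efficient methods from optimistic ones.

The dependence of that result on $d$ and $T$ is optimal up to logarithms. Its dependence on the failure probability $e^{-\Lambda}$ is not. We show that, under cryptographic assumptions, a multiplicative loss is unavoidable for every polynomial-time learner, and we identify its size. The table gives the rates for $\Lambda\le d$, omitting powers of $\log(dT)$.

| Learner | Regret with probability $1-e^{-\Lambda}$ | At $\Lambda=d$ |
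|---|---|---|
| OFUL, with unrestricted computation | $d\sqrt T+\sqrt{dT\Lambda}$ | $d\sqrt T$ |
| GWidExplore | $d\Lambda\sqrt T$ | $d^2\sqrt T$ |
| Algorithm 1 (Theorem 3.6) | $d\sqrt{T\Lambda}$ | $d^{3/2}\sqrt T$ |
| Any polynomial-time learner (Theorem 3.5, conditional) | more than $d^{1-\epsilon}\sqrt{T\Lambda}$ | more than $d^{3/2-\epsilon}\sqrt T$ |

Thus essentially the whole factor $\sqrt d$ returns at high confidence. The reason is geometric. Gaussian width controls the typical error of a regression estimate over a set, whereas the radius of the set controls large deviations. We prove that a learner with a lighter regret tail would yield an algorithm for approximating the radius.

The difficulty is to prove that the radius is hard to approximate for an algorithm that can read the solver. Oracle lower bounds place a long vector outside a ball that is almost $\sqrt d$ times shorter, and argue that no query finds it. An actual solver has to output this vector whenever the objective has correlation slightly above $d^{-1/2}$ with it. A reduction could encode a satisfying assignment in the vector and let the solver recover it by list decoding. Reed–Solomon decoding, however, needs correlation about $d^{-1/4}$.

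We replace the single vector by a chain of nested subspaces. Each link divides the dimension by $q$ and multiplies the radius by nearly $\sqrt q$. Given the earlier links, the key of a link can be decoded from any objective whose answer it changes. The decoder works on a small Gram matrix, so its inefficiency affects only the dimension at which the chain ends. Obfuscation then lets us remove the links one at a time. Section 4 gives the construction, and Section 5 gives the proofs.

## 2 Related work

**Efficient linear bandits.** The benchmark in the table is due to Abbasi-Yadkori et al. (2011). Dani et al. (2008) showed that the optimistic step can be NP-hard, which does not constrain other algorithms. Besides GWidExplore, Gopalan (2026) obtains $O(d\sqrt T)$ expected regret on fixed sets with one linear optimization per round. For adversarial rewards, Wei (2026) obtains a better rate when an optimal design is supplied, and remarks on the lack of an efficient constant-factor approximation. Corollary 3.8 conditionally excludes one.

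**Regret tails.** Gerchinovitz and Lattimore (2016) prove high-probability lower bounds by change of measure. Simchi-Levi et al. (2023) characterize the trade-off between expected regret and tail risk for multi-armed bandits, and extend their policies to linear bandits. Section 5.2 uses the same kind of change of measure. Their results do not restrict computation.

**Approximating the radius.** In the oracle model, the best polynomial-time ratio is of order $\sqrt{d/\log d}$ (Brieden et al., 2001; Khot and Naor, 2008). For polytopes given by inequalities, Brieden (2002) excludes constant factors unless $\mathsf P=\mathsf{NP}$. We know of no earlier hardness result reaching exponent $1/2$ against algorithms that can read the solver.

**Obfuscation and coding.** Replacing a circuit by an equivalent one under obfuscation is the method of Sahai and Waters (2014). Bitansky et al. (2015) used it for Nash equilibria, and Komargodski et al. (2014) combined obfuscation with worst-case hardness. Making NP witnesses robust by list decoding goes back to Kumar and Sivakumar (1999). Lemma 4.3(a) is a weak form of the fact that random subspaces are highly entangled (Hayden et al., 2006; Aubrun et al., 2011).

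**Layering and quantization.** Algorithm 1 takes its layers, which originate with Auer (2002), its random-objective exploration and its reward quantization from GWidExplore. Its random signs resemble perturbed-history exploration (Kveton et al., 2019). We change the thresholds, pay for failed tests round by round, and replace the coupling argument by a likelihood-ratio bound.

## 3 Problem Setup and Main Results

**Notation.** Let $\mathbb B^d$ be the Euclidean unit ball and $\|x\|_V^2=x^\top Vx$. For compact $K$, write $h_K(c)=\max_{x\in K}\langle c,x\rangle$ and $\operatorname{rad}(K)=\max_{x\in K}\|x\|$. The notation $\widetilde O$ hides powers of $\log(dT)$, but never of $\Lambda$.

**Protocol and regret.** In round $t\le T$, the learner selects $X_t\in A_t$ and observes $Y_t=\langle\theta,X_t\rangle+\eta_t$. Its regret is
$$R_T=\sum_{t=1}^T\big(h_{A_t}(\theta)-\langle\theta,X_t\rangle\big).$$

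**Assumption 3.1 (Oblivious bounded instance).** The parameter $\theta\in\mathbb B^d$ and the nonempty compact convex sets $A_t\subseteq\mathbb B^d$ are chosen in advance.

**Assumption 3.2 (Noise).** Given the past and $X_t$, the noise $\eta_t$ is centered and 1-sub-Gaussian. The learner's fresh random draws are independent of the past.

**Oracle access and computational model.** The oracle of GWidExplore deterministically maximizes a linear function over $A_t$ intersected with given halfspaces. We give the learner an implementation of this oracle.

**Definition 3.3 (Solver).** Let $A\subseteq\mathbb B^d$ be a polytope with vertices in $2^{-d}\mathbb Z^d$. A *solver* for $A$ is a Boolean circuit that maps every $c\in\mathbb Z^d$ with $20d^3$-bit entries to a maximizer of $\langle c,\cdot\rangle$ over $A$ lying in $2^{-d}\mathbb Z^d$.

The bound on precision loses nothing. Any rational objective can be replaced in polynomial time by one of this size with the same maximizers (Frank and Tardos, 1987). The equivalence of optimization and separation then gives exact polynomial-time optimization over $A$ intersected with rational halfspaces (Grötschel et al., 1988, Theorem 6.4.9).

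A *polynomial-time learner* is a randomized Turing machine that receives solvers for the action sets and always plays feasible rational actions. It runs in time polynomial in $d$, $T$ and the length of its inputs. An instance is *simple* if all $A_t$ equal one polytope given by a solver, and the rewards lie in $\{-1,+1\}$. Simple instances satisfy Assumptions 3.1 and 3.2.

**Assumption 3.4 (Hardness).** $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and an indistinguishability obfuscator for circuits exists.

Such an obfuscator (Barak et al., 2012) is a randomized polynomial-time map $\mathcal O$ that takes a security parameter $q$ in unary and a circuit, and returns a circuit computing the same function. If two circuits of equal size $\operatorname{poly}(q)$ compute the same function, no polynomial-size test distinguishes their obfuscations with non-negligible advantage. Both parts of Assumption 3.4 follow from the cryptographic assumptions of Jain et al. (2021).

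**Main results.** The lower bound relates a typical regret level $M$ to a tail level $M'$.

**Theorem 3.5 (Lower bound).** *Let Assumption 3.4 hold and fix $\epsilon>0$. Let $T,\Lambda,M,M'$ be positive integer functions of $d$ that are polynomially bounded and computable in time $\operatorname{poly}(d)$, with $\Lambda\ge2$.*

*(i) Suppose that $M\le M'\le T/40$ and $MM'\le d^{2-\epsilon}T\Lambda$ for large $d$. Then no polynomial-time learner satisfies*
$$\mathbb P(R_T>M)\le\tfrac14\qquad\text{and}\qquad\mathbb P(R_T>M')\le e^{-\Lambda}\tag{3.1}$$
*on all simple instances for all large $d$.*

*(ii) Suppose that $T\ge d^2\Lambda$. Then no polynomial-time learner satisfies $R_T\le d^{1-\epsilon}\sqrt{T\Lambda}$ with probability at least $1-e^{-\Lambda}$ on all simple instances for all large $d$.*

**Theorem 3.6 (Upper bound).** *Let Assumptions 3.1 and 3.2 hold, let $T\ge2$, and let $M\in[1,T]$ be an integer. Algorithm 1 makes $O(\log^2T)$ oracle calls per round. For every $\delta\in(0,1/2)$, with probability at least $1-\delta$,*
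$$R_T\le M+C\,\frac{d^2T}{M}\,\log^3T\,\log\frac T\delta,$$
*where $C$ is universal. When the sets are given by solvers and the rewards have finite binary expansions, the algorithm is a polynomial-time learner.*

Tuning $M$ gives regret $\widetilde O(d\sqrt{T\Lambda})$. More generally, whenever $d\sqrt T\le M\le M'\le T$ and $MM'\ge d^2T\Lambda$, the algorithm satisfies (3.1) up to logarithmic factors in $M$ and $M'$. In this range, the two theorems match up to $d^\epsilon$. For example, a learner whose typical regret is $\widetilde O(d\sqrt T)$ can reach the tail level $\widetilde O(d\Lambda\sqrt T)$, but cannot improve it by a power of $d$.

Theorem 3.5 follows from a geometric result.

**Theorem 3.7 (Hardness of the radius).** *Let Assumption 3.4 hold and fix $\epsilon\in(0,1/2)$. No randomized polynomial-time algorithm, given a solver for a full-dimensional polytope $K=-K\subseteq\mathbb B^N$, distinguishes*
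$$\operatorname{rad}(K)\le N^{-1/2+\epsilon}\qquad\text{from}\qquad\operatorname{rad}(K)\ge\tfrac14$$
*with success probability $2/3$ for all large $N$ that are powers of four.*

**Corollary 3.8 (Optimal design).** *Let Assumption 3.4 hold and fix $\epsilon\in(0,1)$. No randomized polynomial-time algorithm does the following for all large $d$. Given a solver for a full-dimensional polytope $A\subseteq\mathbb B^d$, it outputs with probability $2/3$ a finitely supported distribution on $A$ whose second moment $\Sigma$ satisfies $\max_{x\in A}\|x\|_{\Sigma^{-1}}^2\le d^{2-\epsilon}$.*

The optimal value here is $d$ (Kiefer and Wolfowitz, 1960). An approximate barycentric spanner gives $O(d^2)$ in polynomial time (Awerbuch and Kleinberg, 2008).

*Remark 3.9 (Scope).* The separation from OFUL is polynomial when $\Lambda\ge d^{\Omega(1)}$. We claim none at $\delta=1/T$, where GWidExplore's logarithmic factor is slightly better than ours. The hard polytopes are given by circuits, so the results do not cover explicit lists of inequalities. We do not know whether obfuscation can be removed from the assumptions.

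## 4 Construction and Algorithm

### 4.1 Ingredients for the construction

The following three lemmas are proved in Appendix A. The first supplies a rational substitute for the ball. For $n$ a power of four, let $P_n$ be the convex hull of the unit vectors $2^{-i}s$, where $s\in\{0,\pm1\}^n$ has exactly $4^i$ nonzero entries and $0\le i\le\log_4n$.

**Lemma 4.1.** *Linear functions can be maximized over $P_n$ in polynomial time, and*
$$\frac{\|c\|}{2\sqrt{1+\log_2n}}\le h_{P_n}(c)\le\|c\|.$$

The second supplies the code. Let $\mathbb F$ be a field whose size $p$ is a power of four, let $k\le p$, and put $m=p^2$. For $\omega\in\{0,1\}^k$, let $v(\omega)\in\mathbb R^{\mathbb F\times\mathbb F}=\mathbb R^m$ be $p^{-1/2}$ times the indicator of the graph of the polynomial $\sum_i\omega_iX^{i-1}$. This is a unit vector.

**Lemma 4.2.** *Let $\kappa=2\sqrt{k(1+\log m)/p}$. Given a rational $y\in\mathbb R^m$, one can compute in deterministic polynomial time a list containing every $\omega$ with $|\langle y,v(\omega)\rangle|>\kappa\|y\|$.*

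The third turns codewords into subspaces. Let $n=qn'$ and $m^2\le n$. Let $G_1,\dots,G_m$ be $n\times n'$ matrices whose entries are all independent and uniform on $\{\pm n^{-1/2}\}$. For $v\in\mathbb R^m$ and $c\in\mathbb R^n$, define
$$G[v]=\sum_{i=1}^mv_iG_i,\qquad\Gamma(c)=\big(\langle G_i^\top c,G_{i'}^\top c\rangle\big)_{i,i'\le m}-\frac{\|c\|^2}{q}I_m .$$
For every unit vector $v$,
$$\|G[v]^\top c\|^2=\frac{\|c\|^2}q+v^\top\Gamma(c)v.\tag{4.1}$$

**Lemma 4.3.** *There is a universal constant $C_0$ with the following properties.*

*(a) With probability at least $1-2e^{-n}$, we have $\|\Gamma(c)\|_F\le C_0\|c\|^2$ for all $c\in\mathbb R^n$.*

*(b) For each fixed unit vector $v$, with probability at least $1-2e^{-n'}$, all singular values of $G[v]$ lie within $C_0/\sqrt q$ of $1$.*

### 4.2 The hard polytopes

**Parameters.** Fix an integer $J$ with $8/(J+16)<\epsilon$. For a large power of four $q$ and a key length $k\le q$, set
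$$p=q^4,\qquad m=q^8,\qquad N=q^{J+16},\qquad N_j=N/q^j,\qquad\beta=2\sqrt{1+\log_2N}.$$
Let $g$ be the largest power of two with $g\le\sqrt{q/2}/\beta$. Then $g=q^{1/2-o(1)}$ and $\kappa\le q^{-3/2+o(1)}$. Hence, for large $q$,
$$C_0\kappa\le1/q\qquad\text{and}\qquad g^{-J}\le N^{-1/2+\epsilon}.\tag{4.2}$$

**The chain.** For $j=1,\dots,J$, independently draw a uniform key $\omega_j\in\{0,1\}^k$ and a family $G^{(j)}$ as above, with $n=N_{j-1}$ and $n'=N_j$. Define
$$W_0=I_N,\qquad W_j=W_{j-1}\,G^{(j)}[v(\omega_j)],$$
and, for $0\le j\le J$,
$$S_j=\tfrac12\,g^{\,j-J}\,W_jP_{N_j},\qquad K_j=\operatorname{conv}(S_0\cup\dots\cup S_j).$$
Each $K_j$ is symmetric and full-dimensional. Its vertices have dyadic coordinates with $O_J(\log N)$ bits, so they lie in $2^{-N}\mathbb Z^N$ for large $q$.

By Lemma 4.3(b), with probability $1-o(1)$ all singular values of all $W_j$ lie in $[1/2,2]$. On this event, (4.2) gives
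$$\operatorname{rad}(K_0)\le N^{-1/2+\epsilon},\qquad\tfrac14\le\operatorname{rad}(K_J)\le1.\tag{4.3}$$

**The solvers.** The circuit $\Pi_j$ contains the first $j$ keys and matrix families. On input $c$, it computes a maximizer over each of $S_0,\dots,S_j$ by a fixed rule. It returns the best of these, breaking ties toward the smallest index. Whenever $K_j\subseteq\mathbb B^N$, this is a solver for $K_j$.

### 4.3 The algorithm

Let $L=\lceil\log_2T\rceil$, and let $B$ be the least power of two with $B\ge1+\sqrt{2L}$. Layer $\ell$ has accuracy $\zeta_\ell$ and threshold $\tau_\ell$, given by
$$\zeta_\ell=2^{-\ell},\qquad\tau_\ell=18\,dL^2\zeta_\ell/M.$$
Each layer $\ell<L$ keeps a list of vectors $z_i$, initially the standard basis, and a vector $b_\ell$, initially zero. Write $V_\ell=\sum_iz_iz_i^\top$ and $\hat\theta_\ell=V_\ell^{-1}b_\ell$.

**Algorithm 1.** In round $t$, set $K_{t,0}=A_t$. For $\ell=0,\dots,L-1$:

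1. *Test.* Repeat $32L$ times: draw independent uniform signs $\varsigma_i$, and both maximize and minimize $\langle V_\ell^{-1}\sum_i\varsigma_iz_i,\cdot\rangle$ over $K_{t,\ell}$.
2. *Explore* if some returned point has $\|x\|_{V_\ell^{-1}}^2>\tau_\ell$. Play the first such point. Clip the reward to $[-B,B]$ and round it randomly, without bias, to $Z_t\in\{\pm B\}$. Append $X_t$ to the list, add $X_tZ_t$ to $b_\ell$, and end the round.
3. *Filter* otherwise. Round the coordinates of $\hat\theta_\ell$ to multiples of $\zeta_\ell/(4d)$, obtaining $\tilde\theta$. Round $h_{K_{t,\ell}}(\tilde\theta)$ down to a multiple $y$ of $\zeta_\ell$. Set
$$K_{t,\ell+1}=\{x\in K_{t,\ell}:\langle\tilde\theta,x\rangle\ge y-\zeta_\ell\}.$$

If every layer filters, play the maximizer found by the last filter. It lies in $K_{t,L}$.

## 5 Analysis

### 5.1 Proof of Theorem 3.7

**An objective that detects a link reveals its key.** Fix $j\ge1$ and an objective $c$, and put $c'=W_{j-1}^\top c$. Form $\Gamma(c')$ from the family $G^{(j)}$ and apply Lemma 4.2 to each of its rows. Let $\mathcal L_j(c)$ be the union of the resulting lists. Computing it does not require $\omega_j$.

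**Lemma 5.1.** *Suppose that $G^{(j)}$ satisfies the bound in Lemma 4.3(a). For every $c$, if $\omega_j\notin\mathcal L_j(c)$, then $\Pi_j(c)=\Pi_{j-1}(c)$.*

*Proof.* Let $v=v(\omega_j)$. Every row $y$ of $\Gamma(c')$ satisfies $|\langle y,v\rangle|\le\kappa\|y\|$. Summing squares and using (4.2) gives
$$\|\Gamma(c')v\|\le\kappa\|\Gamma(c')\|_F\le\|c'\|^2/q.$$
By (4.1), $\|W_j^\top c\|^2=\|G^{(j)}[v]^\top c'\|^2\le2\|c'\|^2/q$. Lemma 4.1 and the choice of $g$ now give
$$h_{S_j}(c)\le\tfrac12g^{\,j-J}\sqrt{2/q}\,\|c'\|\le\tfrac12g^{\,j-1-J}\,\|c'\|/\beta\le h_{S_{j-1}}(c).$$
The tie-breaking rule therefore does not select $S_j$. ∎

**A formula can replace a key.** Let $\varphi$ be a Boolean formula with $k$ variables and length at most $q$. Draw an independent uniform $s\in\{0,1\}^k$. Define a circuit $\Pi_j^\varphi$ that contains $\varphi$, $s$, the first $j$ matrix families and only the first $j-1$ keys.

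On input $c$, it searches $\mathcal L_j(c)$ for a string $\omega$ with $\varphi(\omega\oplus s)=1$. If it finds one, it evaluates $\Pi_j(c)$ with the first such string as $\omega_j$. Otherwise it returns $\Pi_{j-1}(c)$. This circuit can be built in polynomial time, and it has two properties.

- If $\varphi$ is unsatisfiable, then $\Pi_j^\varphi$ computes the same function as $\Pi_{j-1}$.
- Suppose that $\varphi$ has exactly one satisfying assignment $\omega^*$ and that $G^{(j)}$ satisfies Lemma 4.3(a). By Lemma 5.1, $\Pi_j^\varphi$ computes the same function as $\Pi_j$ with $\omega_j=\omega^*\oplus s$. This key is uniform and independent of the matrices and the earlier keys.

**Obfuscation joins the links.** Suppose that an algorithm $\mathcal D$ contradicts Theorem 3.7, accepting when the radius is large. Impose its polynomial time bound on all inputs. Given a sufficiently long formula $\varphi$, let $q$ be the least power of four that is at least its length. Pad all the circuits above to a common polynomial size, and define
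$$\pi_j=\mathbb P\big(\mathcal D\text{ accepts }\mathcal O(\Pi_j)\big),\qquad\pi_j^\varphi=\mathbb P\big(\mathcal D\text{ accepts }\mathcal O(\Pi_j^\varphi)\big).$$
The probabilities include the randomness of the construction.

An obfuscated solver is still a solver, so (4.3) gives $\pi_J-\pi_0\ge1/3-o(1)$. The obfuscator's guarantee is uniform over equivalent pairs of the chosen size, since we may apply it to a worst pair for each $q$. We can therefore apply it conditionally on the matrices, the keys and $s$.

It follows that $\pi_j^\varphi=\pi_{j-1}+o(1)$ when $\varphi$ is unsatisfiable, and $\pi_j^\varphi=\pi_j+o(1)$ when it is uniquely satisfiable. Thus
$$\sum_{j=1}^J(\pi_j^\varphi-\pi_{j-1})\quad\begin{cases}=o(1)&\text{if $\varphi$ is unsatisfiable,}\\ \ge\frac13-o(1)&\text{if $\varphi$ is uniquely satisfiable.}\end{cases}$$
Each probability can be estimated within $1/(20J)$ by sampling, without knowing a satisfying assignment. We can therefore distinguish the two cases in randomized polynomial time. By Valiant and Vazirani (1986), this implies $\mathsf{NP}\subseteq\mathsf{BPP}$, a contradiction. ∎

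### 5.2 Proofs of Theorem 3.5 and Corollary 3.8

Decreasing $\epsilon$ strengthens both statements, so take it rational and less than one. Let $K$ be an input to the problem in Theorem 3.7 with parameter $\epsilon/4$. Put $\rho=N^{-1/2+\epsilon/4}$, and take $N$ large enough that $\rho\le1/8$.

**Symmetrization spreads a long vector over all directions.** Index the coordinates by $\mathbb F_2^{\log_2N}$. Consider the $N^2$ orthogonal maps
$$(U_{\alpha,\alpha'}z)_i=(-1)^{\langle\alpha',i\rangle}z_{i+\alpha}.$$
For a uniformly chosen map $U$, the random signs cancel the off-diagonal second moments and the random shift equalizes the diagonal. Hence
$$\mathbb E_U\,(Uz)(Uz)^\top=\|z\|^2I_N/N.\tag{5.1}$$
Let $\overline K=\operatorname{conv}\bigcup_UUK$, which has the same radius as $K$. In dimension $d=N+1$, define
$$A=\Big\{\tfrac a2(1,z):a\in[0,1],\ z\in\overline K\Big\}\subseteq\mathbb B^d.$$
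Optimizing over $\overline K$ or $A$ takes $N^2$ optimizations over $K$, so solvers for both can be built in polynomial time. Call an action *long* if $a>0$ and $\|z\|>\rho$, and *short* otherwise. For the zero action, take $z=0$.

**A light tail forces the learner to find a long action.** Suppose that a learner satisfies (3.1). Put $\Delta=4M'/T\le1/10$ and $\theta_0=(-\Delta,0)$. Let $\mathbb P_0$ be the law of its run on the simple instance $(A,\theta_0)$, and write $X_t=\frac{a_t}2(1,z_t)$. We claim that
$$\operatorname{rad}(K)\ge\tfrac14\quad\Longrightarrow\quad\mathbb P_0(\text{some }X_t\text{ is long})\ge\tfrac14.\tag{5.2}$$

Choose $u\in K$ with $\|u\|=1/4$, and define $\theta_U=(-\Delta,32\Delta\,Uu)$. Its norm is $\sqrt{65}\,\Delta<1$. Under $\theta_U$, the action $\frac12(1,Uu)$ has mean $\Delta/2$. Every short action has mean in $[-\Delta,0]$, because $8\rho\le1$.

Let $\mathcal E_t$ be the event that $X_1,\dots,X_t$ are short and $\sum_{i\le t}a_i\le2M/\Delta$. On $\mathcal E_T$, the regret under $\theta_U$ is at least $T\Delta/2>M'$. So $\mathcal E_T$ has probability at most $e^{-\Lambda}$ under $\theta_U$.

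Define an auxiliary law $\mathbb Q_U$ by drawing $Y_t$ according to $\theta_U$ on $\mathcal E_t$, and according to $\theta_0$ otherwise. The events $\mathcal E_t$ decrease, so $\mathbb Q_U(\mathcal E_T)\le e^{-\Lambda}$ as well.

The relative entropy between two laws on $\{\pm1\}$ with means $\mu,\mu'\in[-\frac12,\frac12]$ is at most their $\chi^2$-divergence, which is at most $\frac43(\mu-\mu')^2$. On $\mathcal E_t$, the two means differ by $16\Delta a_t\langle Uu,z_t\rangle$. The chain rule and (5.1) give
$$\mathbb E_U\operatorname{KL}(\mathbb P_0\|\mathbb Q_U)\le\frac{64\Delta^2\rho^2}{3N}\,\mathbb E_0\sum_ta_t\mathbf 1_{\mathcal E_t}\le\frac{512}{3}\cdot\frac{MM'\rho^2}{NT}=o(\Lambda).$$
The last step uses $MM'\le d^{2-\epsilon}T\Lambda$ and $\rho^2/N=N^{-2+\epsilon/2}$.

Data processing gives $\operatorname{KL}(\mathbb P_0\|\mathbb Q_U)\ge\Lambda\,\mathbb P_0(\mathcal E_T)-\log2$ for every $U$. Since $\Lambda\ge2$, it follows that $\mathbb P_0(\mathcal E_T)\le1/2$ for large $N$. Under $\theta_0$, the regret equals $\frac\Delta2\sum_ta_t$, so (3.1) gives $\mathbb P_0(\sum_ta_t>2M/\Delta)\le1/4$. These two bounds prove (5.2).

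**The learner decides the radius problem.** Simulate the learner under the known parameter $\theta_0$, sampling each reward within total variation distance $1/(100T)$. Accept if it plays a long action. If $\operatorname{rad}(K)\le\rho$, no long action exists. If $\operatorname{rad}(K)\ge1/4$, we accept with probability at least $0.24$. A constant number of repetitions contradicts Theorem 3.7, which proves (i).

For (ii), apply (i) with $M=M'=\lceil d^{1-\epsilon}\sqrt{T\Lambda}\rceil$. Its conditions hold for large $d$, and $e^{-\Lambda}<1/4$. ∎

**A good design also decides it.** Run the algorithm of Corollary 3.8 on $\overline K$, and suppose that it succeeds. If the radius is at most $\rho$, then $\operatorname{tr}\Sigma\le N^{-1+\epsilon/2}$. If it is at least $1/4$, then (5.1) gives
$$N^{2-\epsilon}\ge\mathbb E_U\|Uu\|_{\Sigma^{-1}}^2=\frac{\operatorname{tr}\Sigma^{-1}}{16N}\ge\frac N{16\operatorname{tr}\Sigma}.$$
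Hence $\operatorname{tr}\Sigma\ge N^{-1+\epsilon}/16$, and the trace separates the two cases for large $N$. ∎

### 5.3 Proof of Theorem 3.6

**Quantization costs a constant factor in probability.** In the *ideal model*, $Z_t\in\{\pm B\}$ has conditional mean exactly $\mu_t=\langle\theta,X_t\rangle$. In the actual model, clipping moves this mean by at most
$$\int_{B-1}^\infty2e^{-s^2/2}\,ds\le\frac2T.$$
The ideal probabilities are $(B\pm\mu_t)/(2B)$, and $B\pm\mu_t\ge1$. Each actual conditional probability is therefore at most $1+2/T$ times the ideal one.

The signs and the values $Z_t$ determine all actions. So any event concerning the regret has actual probability at most $(1+2/T)^T\le e^2$ times its ideal probability. We now work in the ideal model, with $\lambda=\log(e^2(TL+1)/\delta)$.

**The width controls the estimation error.** Fix a round and a reached layer, and drop their indices. Define
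$$F(\xi)=\max_{x\in K}\Big|\Big\langle V^{-1}\sum_i\xi_iz_i,x\Big\rangle\Big|,\qquad w=\mathbb EF(\varsigma),\qquad r=\max_{x\in K}\|x\|_{V^{-1}}.$$
Since $\sum_i\langle V^{-1}z_i,x\rangle^2=\|x\|_{V^{-1}}^2$, the seminorm $F$ is $r$-Lipschitz and $\mathbb EF(\varsigma)^2\ge r^2$. The Khintchine–Kahane inequality gives $\mathbb EF(\varsigma)^2\le2w^2$ (Latała and Oleszkiewicz, 1994). In particular, $r\le\sqrt2\,w$.

Generate the ideal responses from independent uniform variables, one for each round and layer. Condition on all signs and on the uniform variables of layers below $\ell$. By induction over layers and then rounds, this determines when layer $\ell$ is reached, its sets $K_{t,\ell}$ and its exploratory actions. Indeed, Steps 1 and 2 never consult the layer's own responses when choosing an action.

Under this conditioning, the layer's errors $Z_s-\mu_s$ are independent and centered, and each lies in an interval of length $2B$. Let $\xi$ list them, with zeros in the $d$ initial positions. Symmetrization and contraction give $\mathbb EF(\xi)\le2Bw$.

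A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $\sqrt{2\lambda}$ with probability at most $e^{-\lambda}$ (Boucheron et al., 2013, Theorem 6.10). Also, $\hat\theta-\theta=V^{-1}(\sum_i\xi_iz_i-\theta)$. Outside an event of probability $TLe^{-\lambda}$, every reached layer therefore satisfies
$$\max_{x\in K}|\langle\hat\theta-\theta,x\rangle|\le2Bw+2Br\sqrt{2\lambda}+r\le7Bw\sqrt\lambda.\tag{5.3}$$

**Few tests underestimate the width.** Let $c=V^{-1}\sum_i\varsigma_iz_i$. The Paley–Zygmund inequality gives $\mathbb P(F(\varsigma)\ge w/2)\ge1/8$. Since $\mathbb E\|c\|_V^2=d$, Markov's inequality gives $\mathbb P(\|c\|_V^2>16d)\le1/16$. By Cauchy–Schwarz, each repetition thus returns, with probability at least $1/16$, a point satisfying
$$w^2\le64d\,\|x\|_{V^{-1}}^2.\tag{5.4}$$
Call a round *bad* if the test at some reached layer returns no such point. Given the past, this has probability at most $Le^{-2L}\le1/T$. The number $n_{\rm bad}$ of bad rounds satisfies $\mathbb Ee^{n_{\rm bad}}\le e^2$. Hence $n_{\rm bad}\le2+\lambda$, except with probability $e^{-\lambda}$.

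**Combining the regret.** Put $\zeta^*=10^6B^2L^2d^2\lambda/M$. Consider a filter with $\zeta_\ell\ge\zeta^*$ in a round that is not bad. By (5.4), $w^2\le64d\tau_\ell$, so the error in (5.3) is at most $\zeta_\ell/4$. After rounding, it is at most $\zeta_\ell/2$. The filter therefore keeps the best action of $K_{t,\ell}$, and keeps only actions within $3\zeta_\ell$ of it.

Let $\ell^*$ be the least $\ell\le L$ with $\zeta_\ell<\zeta^*$, or $L$ if there is none. By induction, in a round that is not bad, every action in a reached set $K_{t,\ell}$ with $\ell\le\ell^*$ has regret at most $6\zeta_\ell$.

The elliptical potential lemma (Abbasi-Yadkori et al., 2011) bounds the sum of $\|X_t\|_{V_\ell^{-1}}^2$ over a layer's explorations by $2d\log(1+T/d)\le3dL$. Layer $\ell$ thus explores at most $3dL/\tau_\ell=M/(6L\zeta_\ell)$ times. Outside bad rounds, explorations below $\ell^*$ cost at most $M$ in total, and all other actions lie in $K_{t,\ell^*}$. Hence
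$$R_T\le M+6T\max\{\zeta^*,1/T\}+2(2+\lambda).$$
In the actual model, this fails with probability at most $e^2(TL+1)e^{-\lambda}=\delta$. Since $B^2=O(\log T)$ and $M\le T$, the stated bound follows.

**Computation.** Each filter keeps its own maximizer, so all queries are feasible. There are at most $L(64L+1)$ queries per round. Because $\|\hat\theta_\ell\|\le BT$, the rounding in Step 3 leaves $O(\log(dT))$ bits in each coefficient of an added constraint.

When $A_t$ is given by a solver, answer each query with the lexicographically largest optimal vertex. Its encoding length is polynomial in $d$ and $\log T$, whatever the objective. The remaining steps are rational linear algebra and coin flips with dyadic probabilities, so they run exactly in polynomial time. ∎

## AI Use Statement

An AI system developed the results and wrote this paper. The proofs have not been independently reviewed or machine-checked.

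## A Proofs of the Lemmas in Section 4.1

For a vector $y$, let $y_1^*\ge y_2^*\ge\cdots$ be the absolute values of its entries in decreasing order, followed by zeros.

**Proof of Lemma 4.1.** We have $h_{P_n}(c)=\max_i2^{-i}\sum_{j\le4^i}c_j^*$, so sorting finds a maximizing vertex. The upper bound holds because $P_n\subseteq\mathbb B^n$. For $j\le n$ with $4^i\le j<4^{i+1}$,
$$h_{P_n}(c)\ge2^ic_j^*\ge\tfrac12\sqrt j\,c_j^*.$$
Therefore $\|c\|^2\le4h_{P_n}(c)^2\sum_{j\le n}1/j$, which gives the lower bound. ∎

**Proof of Lemma 4.2.** We use the following theorem (Sudan, 1997; Guruswami and Sudan, 1999). Given $j$ distinct points of $\mathbb F^2$, one can list all polynomials of degree less than $k$ whose graphs contain more than $2\sqrt{kj}$ of them. This takes deterministic time polynomial in $|\mathbb F|$.

For each $j\le m$, apply the theorem to the positions of the $j$ largest entries of $|y|$, with ties ordered consistently. Output every $\omega$ whose polynomial is found. If $\omega$ is not output, its graph contains $n_j\le2\sqrt{kj}$ of the first $j$ positions, for every $j$. Summation by parts gives
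$$\sqrt p\,|\langle y,v(\omega)\rangle|\le\sum_{j\le m}n_j(y_j^*-y_{j+1}^*)\le2\sqrt k\sum_{j\le m}\big(\sqrt j-\sqrt{j-1}\big)y_j^*\le2\sqrt k\sum_{j\le m}\frac{y_j^*}{\sqrt j}.$$
By Cauchy–Schwarz, the last expression is at most $2\sqrt{k(1+\log m)}\,\|y\|$. ∎

**Proof of Lemma 4.3.** For (a), fix a unit vector $c$ and an $m\times m$ matrix $H$ with $\|H\|_F=1$. The $mn'$ variables $\xi_{i,a}=\sqrt n\,(G_i^\top c)_a$ are independent, centered and 1-sub-Gaussian, with variance one. With $Q=H\otimes I_{n'}$,
$$n\langle H,\Gamma(c)\rangle=\xi^\top Q\xi-\mathbb E\,\xi^\top Q\xi.$$
By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), the right side exceeds $s$ in absolute value with probability at most
$$2\exp\big(-c_1\min\{s^2/\|Q\|_F^2,\ s/\|Q\|_{\rm op}\}\big),$$
where $c_1>0$ is universal. Here $\|Q\|_F^2=n'\le n$ and $\|Q\|_{\rm op}\le1$. So for $t\ge1$,
$$\mathbb P\big(|\langle H,\Gamma(c)\rangle|>t\big)\le2e^{-c_1tn}.$$

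Take a $1/4$-net of unit vectors $c$ of size at most $9^n$, and a $1/2$-net of unit matrices $H$ of size at most $5^{m^2}\le5^n$. The expression $\langle H,\Gamma(c)\rangle$ is a quadratic form in $c$ and is linear in $H$. Passing from each net to its sphere therefore costs a factor of at most two. A union bound with $t=\max\{1,(1+\log45)/c_1\}$ proves (a) for any $C_0\ge4t$.

For (b), the entries of $\sqrt n\,G[v]$ are independent, centered and 1-sub-Gaussian, with variance one. With probability at least $1-2e^{-s^2}$, the singular values of such a matrix lie within $C_1(\sqrt{n'}+s)$ of $\sqrt n$, where $C_1$ is universal (Vershynin, 2018, Theorem 4.6.1). Take $s=\sqrt{n'}$ and $C_0\ge2C_1$. ∎
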